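# A Short Proof of Sublinear Time Nearest Neighbor Search over Generalized Weighted Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Huang, Kankanhalli and Tung (2019) proved that two hashing schemes, SL-ALSH and S2-ALSH, answer near neighbor queries in sublinear time when signed, normalized coordinate weights arrive with the query. Their theorems concern points in $[0,U]^d$ and distance thresholds more than $U^4/12$ apart. We derive both theorems, with the same exponents, from one inequality: their transformation preserves the weighted distance up to a scale, a shift and an additive error of $U^4/24$. The argument does not split the weights by sign and does not treat the hash families separately. We also give a transformation without error, which yields sublinear time on a bounded cube for any two distinct thresholds, with a different exponent. Finally, we reprove their impossibility theorem over $\mathbb{R}^d$ by a double limit and extend it from $d\ge5$ to $d\ge2$.

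## 1. Introduction

We consider Nearest Neighbor Search (NNS) in a dataset $D\subset\mathbb{R}^d$ of $n\ge 2$ objects under the distance

$$d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

The weights may have either sign, and they are revealed together with the query $q$. Equal positive weights give Euclidean nearest neighbors, equal negative weights give furthest neighbors, and mixed weights let a user ask for similarity in some attributes and contrast in others. An index built without seeing $w$ is called *weight-oblivious*.

Locality-Sensitive Hashing (LSH) gives sublinear query time for many fixed distances (Indyk & Motwani, 1998; Charikar, 2002; Datar et al., 2004). Asymmetric LSH (ALSH) extends it to inner products (Shrivastava & Li, 2014; Neyshabur & Srebro, 2015). Lei et al. (2019) brought ALSH to $d_w$, and their main results, Theorems 3 and 4, bound the space and query time of SL-ALSH and S2-ALSH. Later work treats a set of weights known in advance (Hu & Li, 2020), weighted Manhattan distance (Hu & Li, 2021), and dimension reduction under changing weights (Moretti et al., 2022). We know of no other proof of the two theorems.

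The original proof separates the positive weights from the negative ones to obtain two Taylor estimates. It then carries both estimates through the collision probability of each hash family. We observe that once the Taylor remainder is *centered*, the signs no longer matter. One triangle inequality then reduces the problem to Euclidean search on the unit sphere, where the two schemes are instances of the same statement.

This is a shortening of the original proof, not an unrelated argument. It keeps the transformation of Lei et al. and the quartic bound on the cosine, since their theorems are stated in terms of that transformation and the resulting $U^4$ terms.

We first review hashing, including a proof of the indexing step (Sect. 2). Next we reprove the impossibility theorem for all $d\ge2$ (Sect. 3). We then prove the main theorems (Sects. 4.1–4.3), and show that sublinear time on a bounded cube needs no Taylor estimate if a different exponent is acceptable (Sect. 4.4). Sect. 5 compares the proofs.

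## 2. Preliminaries

Fix thresholds $R_1<R_2$. An object $o$ is *near* if $d_w(o,q)\le R_1$ and *far* if $d_w(o,q)>R_2$.

**Definition 1** ($(R_1,R_2)$-NNS). *An index answers a query $(q,w)$ if, whenever a near object exists, it returns an object that is not far with probability at least $2/3$. The query is fixed independently of the randomness of the index.*

We use the unit-cost real RAM. A hash function on $\mathbb{R}^m$ takes $O(m)$ words and $O(m)$ evaluation time. As in Lei et al. (2019), space bounds do not count the dataset or the descriptions of the hash functions.

### 2.1. Locality-Sensitive Hashing

**Definition 2** (Monotone family). *A distribution $\mathcal H$ of hash functions is monotone if $\Pr[h(x)=h(y)]=p(\|x-y\|_2)$ for all unit vectors $x,y$, where $p$ is a strictly decreasing function into $[0,1]$, defined on an interval containing $[0,2]$.*

Let $a$ be a standard Gaussian vector. We use two monotone families.

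**E2LSH** (Datar et al., 2004) is $h(x)=\lfloor(a^Tx+b)/r\rfloor$, with width $r>0$ and $b$ uniform in $[0,r)$. Its collision function is

$$p^{(l_2)}_r(\delta)=\mathbb{E}\max\{0,\,1-\delta|Z|/r\},\qquad Z\sim\mathcal N(0,1),\quad \delta\ge0. \tag{2}$$

It is positive and depends only on $\delta/r$.

**SimHash** (Charikar, 2002) is $h(x)=\operatorname{sign}(a^Tx)$. Its collision function is

$$p^{(srp)}(\delta)=1-\tfrac1\pi\arccos(1-\delta^2/2),\qquad 0\le\delta\le2. \tag{3}$$

The next theorem is the argument of Indyk & Motwani (1998), with tries in place of hash tables as in LSH Forest (Bawa et al., 2005). Tries let the query choose the hash length (see also Ahle et al., 2017). This is useful here because the collision probabilities depend on $w$.

**Theorem 1.** *From a hash family $\mathcal H$, $n$ points of $\mathbb{R}^m$ and integers $K,L\ge1$, one can build an index of $O(nL)$ words with the following property. Let a query $y$ come with numbers $0<p_2<p_1\le1$ and an $O(m)$-time test for being far. Suppose every far point collides with $y$ with probability at most $p_2$, and some point that is not far collides with probability at least $p_1$. Put*

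$$\rho=\frac{\ln p_1}{\ln p_2},\qquad k=\lceil\log_{1/p_2}n\rceil,\qquad \ell=\lceil 3p_1^{-k}\rceil\le\lceil 3n^\rho/p_1\rceil. \tag{4}$$

*If $k\le K$ and $\ell\le L$, then with probability at least $2/3$ the index returns a point that is not far, in $O(mk\ell)$ time.*

*Proof.* Draw $K$ independent hash functions, and store the $n$ resulting strings in a compressed trie. Repeat this $L$ times. Each trie has $O(n)$ nodes. A node records its depth, a dictionary of its children, and its points as an interval in leaf order.

In each of the first $\ell$ tries, locate the points whose first $k$ symbols agree with those of $y$. This takes $O(mk)$ time: descend by the branching symbols, then check the prefix by rehashing one point of the node reached. Test the located points, stopping at the first one that is not far or after $4\ell$ tests.

The promised point is missed in all $\ell$ tries with probability at most $(1-p_1^k)^\ell\le e^{-3}$. The expected number of far points located, counted with repetition, is at most $\ell np_2^k\le\ell$. It is therefore at least $4\ell$ with probability at most $1/4$. If neither event occurs, the search succeeds, and $e^{-3}+1/4<1/3$. □

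### 2.2. Asymmetric LSH

**Definition 3** (ALSH family). *A hash family and a pair of maps $P,Q$ are $(R_1,R_2,p_1,p_2)$-sensitive for $d_w$ if $p_1>p_2$ and the probability that $h(P(o))=h(Q(q,w))$ is at least $p_1$ when $d_w(o,q)\le R_1$ and at most $p_2$ when $d_w(o,q)\ge R_2$.*

Since $P$ does not see $w$, applying Theorem 1 to the points $P(o)$ gives a weight-oblivious index.

## 3. No ALSH over $\mathbb{R}^d$

Lei et al. (2019, Theorem 2) rule out ALSH on the whole space for $d\ge5$. They reduce to a theorem of Neyshabur & Srebro (2015), which in turn rests on a margin complexity bound for triangular matrices. We keep the triangular pattern of Neyshabur and Srebro, but finish with the classical double limit argument (Grothendieck, 1952). Unlike their argument and that of Ahle et al. (2016), it gives no quantitative bound on $p_1-p_2$ for finite sets.

**Theorem 2.** *For $d\ge2$, $R_1<R_2$ and $p_1>p_2$, no family is $(R_1,R_2,p_1,p_2)$-sensitive for $d_w$ over $\mathbb{R}^d$, even for the single weight vector $w=(\frac12,-\frac12,0,\dots,0)$.*

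*Proof.* Let $\Delta=R_2-R_1$ and $y_j=R_1+j\Delta$. For positive integers $i,j$, take

$$o^{(i)}=(i\Delta,\,i\Delta,\,0,\dots,0),\qquad q^{(j)}=(y_j+\tfrac12,\,y_j-\tfrac12,\,0,\dots,0).$$

Then $d_w(o^{(i)},q^{(j)})=R_1+(j-i)\Delta$. A sensitive family must make this pair collide with probability at least $p_1$ if $j\le i$, and at most $p_2$ if $j>i$.

For a fixed $h$, the kernel $\mathbf 1[h(z)=h(z')]$ is positive semidefinite with unit diagonal, and hence so is its expectation. The collision probabilities can thus be written as $\langle a_i,b_j\rangle$, for unit vectors $a_i,b_j$ in a Hilbert space. Pass to weakly convergent subsequences, with limits $a$ and $b$. Letting $i\to\infty$ and then $j\to\infty$ gives $\langle a,b\rangle\ge p_1$. The opposite order gives $\langle a,b\rangle\le p_2$, a contradiction. □

## 4. Our Proposed Proof

From now on, objects and queries lie in $[0,U]^d$ and $\|w\|_1=1$, as in Lei et al. (2019). Let $\eta=\sqrt d\,\|w\|_2\in[1,\sqrt d]$. Let $w^-$ be the sum of the negative weights, so that $\sum_iw_i=1+2w^-$.

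### 4.1. Spherical Asymmetric Transformation

The transformation of Lei et al. is

$$P(o)=(\cos o_i,\ \sin o_i)_{i\le d},\qquad Q(q,w)=(w_i\cos q_i,\ w_i\sin q_i)_{i\le d}.$$

We work with the unit vectors $u=P(o)/\sqrt d$ and $v=Q(q,w)/\|w\|_2$.

**Lemma 1.** *Let $\varepsilon=U^4/24$ and $c_w=2\eta-(2+\varepsilon)\sum_iw_i$. Then*

$$\big|\,\eta\|u-v\|_2^2-c_w-d_w(o,q)\,\big|\le\varepsilon. \tag{5}$$

*Proof.* Put $t_i=o_i-q_i$. Since $\eta\|u-v\|_2^2=2\eta-2\sum_iw_i\cos t_i$, the expression inside the absolute value equals

$$\sum_i w_i\,\big(2-2\cos t_i-t_i^2+\varepsilon\big).$$

As $0\le\cos t-1+t^2/2\le t^4/24$ and $|t_i|\le U$, each bracket lies in $[-\varepsilon,\varepsilon]$. Finally, $\sum_i|w_i|=1$. □

### 4.2. One Guarantee for All Monotone Families

Define

$$\begin{aligned}T_1&=c_w+R_1+\varepsilon=2\eta-2(1+2w^-)+R_1-\tfrac1{12}w^-U^4,\\ T_2&=c_w+R_2-\varepsilon=2\eta-2(1+2w^-)+R_2-\tfrac1{12}(1+w^-)U^4.\end{aligned}\tag{6}$$

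Thus $T_1<T_2$ exactly when $U^4<12(R_2-R_1)$, which is Inequality 19 of Lei et al.

**Theorem 3.** *Suppose $U^4<12(R_2-R_1)$, and let $\mathcal H$ be a monotone family with collision function $p$. Index the vectors $u$ by Theorem 1. Let $w$ be any weight vector for which $p_j=p(\sqrt{T_j/\eta})$ is defined and positive for $j=1,2$. Then $\mathcal H$, with the maps $u$ and $v$, is $(R_1,R_2,p_1,p_2)$-sensitive for $d_w$ on $[0,U]^d$. If $k\le K$ and $\ell\le L$ in Eq. 4, the index answers $(q,w)$ in $O(dk\ell)$ time.*

*Proof.* By Lemma 1, $d_w(o,q)\le R_1$ implies $\|u-v\|_2^2\le T_1/\eta$, and $d_w(o,q)\ge R_2$ implies $\|u-v\|_2^2\ge T_2/\eta$. Since $p$ is strictly decreasing and $T_1<T_2$, sensitivity follows. Now apply Theorem 1 with $m=2d$, using Eq. 1 as the test. □

The same index serves every weight vector that fits within $K$ and $L$, each with its own exponent.

### 4.3. SL-ALSH and S2-ALSH

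SL-ALSH applies E2LSH to $P(o)$ and $Q(q,\lambda w)$ with $\lambda=\sqrt d/\|w\|_2$. These vectors are $\sqrt d\,u$ and $\sqrt d\,v$, so SL-ALSH is E2LSH on $u,v$ with a rescaled width. SimHash ignores lengths, so S2-ALSH is SimHash on $u,v$. The main theorems are therefore two cases of Theorem 3.

**Theorem 4** (Lei et al., 2019, Theorems 3 and 4). *Suppose $U^4<12(R_2-R_1)$, and fix values of $\eta$ and $w^-$ with $T_1\ge0$. For all weight vectors with these values, SL-ALSH and S2-ALSH are weight-oblivious indexes for $(R_1,R_2)$-NNS on $[0,U]^d$. They use $O(n^{1+\rho})$ space and $O(dn^\rho\log_{1/p_2}n)$ query time, where $\rho=\ln p_1/\ln p_2<1$ and the probabilities $p_1,p_2$, treated as constants, are as follows.*

- *For SL-ALSH and any $r>0$: $\ p_j=p_r^{(l_2)}(\sqrt{T_j})$.*
- *For S2-ALSH, provided $T_2<4\eta$: $\ p_j=1-\frac1\pi\arccos\big(1-\frac{T_j}{2\eta}\big)$.*

*Proof.* Apply Theorem 3 with $K=k$ and $L=\ell$. Use E2LSH of width $r/\sqrt\eta$ in the first case and SimHash in the second. Eqs. 2 and 3 give the stated probabilities. □

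Substituting Eq. 6 gives exactly the quotients that Lei et al. minimize over $r$ and $U$ in their Eqs. 20 and 25. The conditions $T_1\ge0$ and $T_2<4\eta$ only say that those quotients are defined. Theorem 4 holds for every admissible $r$ and $U$, and hence for the best ones. Here $U$ is always the side of a cube containing the instance: rescaling the instance by $\sigma$ replaces $(U,R_1,R_2)$ by $(\sigma U,\sigma^2R_1,\sigma^2R_2)$.

**Remark.** Lei et al. show in a supplement that their $\lambda$ is optimal. Theorem 4 does not need this, but it also follows quickly. For any $\lambda>0$,

$$\|P(o)-Q(q,\lambda w)\|_2^2=\lambda\big(\eta\|u-v\|_2^2+\tau\big),\qquad \tau=d/\lambda+\lambda\|w\|_2^2-2\eta.$$

By the AM–GM inequality, $\tau\ge0$, with equality exactly at $\lambda=\sqrt d/\|w\|_2$. Since Eq. 2 depends only on $\delta/r$, the best exponent is $\inf_r\ln p_r^{(l_2)}(\kappa)/\ln p_r^{(l_2)}(1)$, where $\kappa^2=(T_1+\tau)/(T_2+\tau)$. Each quotient increases with $\kappa$, and $\kappa$ increases with $\tau$, so $\tau=0$ is optimal.

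### 4.4. Hashing Quality of an Exact Transformation

If the particular exponents of Theorem 4 are not required, the cosine can be dropped, because $d_w$ is affine in $(o_i,o_i^2)_{i\le d}$. Quadratic lifting is a standard device, used for example in nearest subspace search (Basri et al., 2011). We combine it with the norm padding of Bachrach et al. (2014) and Neyshabur & Srebro (2015).

**Theorem 5.** *Let $R_1<R_2$ and $\eta_0\ge1$, and put*

$$\rho_0=\exp\Big(-\frac{3(R_2-R_1)}{2\eta_0U^2}\Big).$$

*For $D\subset[0,U]^d$, one index of $O(n^{1+\rho_0})$ words answers every query with $q\in[0,U]^d$, $\|w\|_1=1$ and $\eta\le\eta_0$ in $O(dn^{\rho_0}\log n)$ time. The implied constants are absolute.*

*Proof.* For $x,y\in[-1,1]$, let

$$\varphi(x)=\big(x,\ 1-x^2,\ x\sqrt{1-x^2},\ 0\big),\qquad \psi(y)=\big(2y,\ 1,\ 0,\ 2\sqrt{1-y^2}\big).$$

These vectors have lengths $1$ and $\sqrt5$, and

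$$\varphi(x)^T\psi(y)=1+y^2-(x-y)^2\in[-2,2].$$

Put $x_i=2o_i/U-1$ and $y_i=2q_i/U-1$. The unit vectors $u'=(\varphi(x_i))_i/\sqrt d$ and $v'=(w_i\psi(y_i))_i/(\sqrt5\|w\|_2)$ satisfy

$$u'^Tv'=\frac{\sum_iw_i(1+y_i^2)-4d_w(o,q)/U^2}{\sqrt5\,\eta},\qquad |u'^Tv'|\le\frac2{\sqrt5}. \tag{7}$$

Let $\alpha_1>\alpha_2$ be the values of this fraction at $d_w=R_1$ and $d_w=R_2$. If $\alpha_1>2/\sqrt5$, no object is near. If $\alpha_2<-2/\sqrt5$, no object is far. In either case we may return any object.

Otherwise, SimHash has collision bounds $p_j=1-\arccos(\alpha_j)/\pi$, which lie in $(1/7,6/7)$ and satisfy $p_1-p_2\ge(\alpha_1-\alpha_2)/\pi$. Since $t\ln(1/t)\le1/e$,

$$\ln\frac1\rho=\int_{p_2}^{p_1}\frac{dt}{t\ln(1/t)}\ \ge\ e\,(p_1-p_2)\ \ge\ \frac{4e}{\pi\sqrt5}\cdot\frac{R_2-R_1}{\eta U^2}.$$

As $4e/(\pi\sqrt5)>3/2$, we get $\rho\le\rho_0$. Apply Theorem 1 to the vectors $u'$ with $K=\lceil\log_{7/6}n\rceil$ and $L=\lceil21n^{\rho_0}\rceil$. □

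Taking $\eta_0=\sqrt d$ covers all normalized weights, with an exponent that depends on $d$.

To compare the two transformations, let $g=(R_2-R_1)/U^2$, which is unchanged by rescaling. The gap between the two inner product thresholds is $4g/(\sqrt5\eta)$ in Eq. 7. For the spherical transformation it is

$$\frac{T_2-T_1}{2\eta}=\frac{gU^2-U^4/12}{2\eta}\le\frac{3g^2}{2\eta}$$

at every scale $U$. The exact gap is thus linear in $g$, whereas the spherical gap is at most quadratic.

Nevertheless, Theorem 5 does not imply Theorem 4, because the exponent also depends on where the thresholds lie. For $w=(1/d,\dots,1/d)$ and $R_1=0$ we have $T_1=0$, so Theorem 4 gives $\rho=0$, while $\rho_0>0$.

## 5. Evaluation

The table lists what each step requires in the two treatments.

| Step | Lei et al. (2019) | This paper |
|---|---|---|
| Taylor error | Two estimates, with weights split by sign | One centered estimate (Lemma 1) |
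| Sensitivity | A separate derivation for each hash family | One monotonicity argument (Theorem 3) |
| Choice of $\lambda$ | Optimization in a supplement | Normalization to unit length |
| Indexing | Cited, with hash length tied to $p_2$ | Proved, with hash length chosen by the query |
| Impossibility | Reduction to a theorem resting on margin complexity, $d\ge5$ | Two weak limits, $d\ge2$ |

Apart from the standard hashing facts of Sect. 2, the entire proof of the main theorems consists of Lemma 1 and the few lines proving Theorems 3 and 4.

## 6. Conclusion

The guarantees of SL-ALSH and S2-ALSH both follow from Inequality 5, which reduces weighted search on $[0,U]^d$ to Euclidean search on a sphere when the thresholds are more than $U^4/12$ apart. The reduction gives the original exponents and applies to every monotone hash family. An exact quadratic transformation removes the condition on the thresholds, although its exponent is not always smaller. On all of $\mathbb{R}^d$ with $d\ge2$, a double limit shows that no ALSH family exists.

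## References

Ahle, T. D., Aumüller, M., and Pagh, R. Parameter-free locality sensitive hashing for spherical range reporting. In *SODA*, 2017.

Ahle, T. D., Pagh, R., Razenshteyn, I., and Silvestri, F. On the complexity of inner product similarity join. In *PODS*, 2016.

Bachrach, Y., Finkelstein, Y., Gilad-Bachrach, R., Katzir, L., Koenigstein, N., Nice, N., and Paquet, U. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. In *RecSys*, 2014.

Basri, R., Hassner, T., and Zelnik-Manor, L. Approximate nearest subspace search. *TPAMI*, 33(2):266–278, 2011.

Bawa, M., Condie, T., and Ganesan, P. LSH forest: Self-tuning indexes for similarity search. In *WWW*, 2005.

Charikar, M. S. Similarity estimation techniques from rounding algorithms. In *STOC*, pp. 380–388, 2002.

Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. S. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, pp. 253–262, 2004.

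Grothendieck, A. Critères de compacité dans les espaces fonctionnels généraux. *American Journal of Mathematics*, 74:168–186, 1952.

Hu, H. and Li, J. Efficient approximate nearest neighbor search for multiple weighted $l_{p\le2}$ distance functions. *arXiv:2011.11907*, 2020.

Hu, H. and Li, J. Sublinear time nearest neighbor search over generalized weighted Manhattan distance. *arXiv:2104.04902*, 2021.

Indyk, P. and Motwani, R. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, pp. 604–613, 1998.

Lei, Y., Huang, Q., Kankanhalli, M., and Tung, A. K. H. Sublinear time nearest neighbor search over generalized weighted space. In *ICML*, pp. 3773–3781, 2019.

Moretti, S., Pellizzoni, P., and Silvestri, F. Dimensionality reduction on complex vector spaces for Euclidean distance with dynamic weights. *arXiv:2212.06605*, 2022.

Neyshabur, B. and Srebro, N. On symmetric and asymmetric LSHs for inner product search. In *ICML*, pp. 1926–1934, 2015.

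Shrivastava, A. and Li, P. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In *NeurIPS*, pp. 2321–2329, 2014.
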